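# How Many Features Does FAStEN Select? An Exact Law and a Saturation Exponent under Many Irrelevant Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

FAStEN selects features in function-on-function regression by applying a group elastic net to functional principal component scores. Its speed and its oracle theory both depend on few features being selected. We count the irrelevant features it selects when these are i.i.d. Gaussian, the weights equal one, and $\log^2 n\le\log p\le\sqrt n$.

Let $\sigma_1\ge\dots\ge\sigma_K$ be the principal standard deviations of the response left unexplained by the other features, and let $\theta$ be the rescaled penalty. Under regularity conditions, and provided $\theta$ or $\sigma_K$ is much larger than $(\log p)^{-1/2}$, the count is at least $n\sum_k(1-\theta/\sigma_k)_+$ to first order. This formula is exact when the scores are Gaussian and the truncation levels are small relative to $\log p$.

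With more components, the count saturates. Suppose $\sigma_k^2\asymp k^{-\alpha}$, all features are irrelevant with Gaussian scores, and $n^{-O(1)}\le\theta\le\sigma_1/2$. Then the count is $n\min\{K,\theta^{-2/\alpha},(\log p)^{\min(1,2/\alpha)}\}$ up to powers of $\log n$.

We also give an independent Gaussian design that satisfies the conditions of the FAStEN oracle theorem and yields at least $(1-o_p(1))nK$ false selections.

## 1. Introduction

Sparse regression is fast and interpretable when few features are active. With a scalar response and $n$ observations, the Lasso always has a solution with at most $n$ active features (Tibshirani, 2013). With $K$ responses and a group penalty, the corresponding bound is $nK$ (see Shenouda et al., 2024). The difference matters in functional data analysis, where the response is a curve and $K$ is a truncation level that grows with $n$.

Boschi, Testa, Chiaromonte and Reimherr (2023) study the function-on-function model
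$$\mathcal Y_i=\sum_{j=1}^p\int\mathcal B_j(\cdot,s)\,\mathcal X_{ij}(s)\,ds+\epsilon_i,\qquad i=1,\dots,n.$$
Their method, FAStEN, replaces the curves by matrices of functional principal component (FPC) scores, $Y\in\mathbb R^{n\times K}$ and $X_j\in\mathbb R^{n\times L}$. Its first path search uses unit weights and solves
$$\min_{B_j\in\mathbb R^{L\times K}}\ \frac12\Big\|Y-\sum_jX_jB_j\Big\|^2+\sum_j\Big(\lambda_1\|B_j\|+\frac{\lambda_2}2\|B_j\|^2\Big),\tag{1}$$
where $\|\cdot\|$ is the Frobenius norm. The cost of their Newton system depends on the number of active features rather than on $p$. Their oracle theorem asserts that no irrelevant feature is selected, with $p$ exponentially large and under conditions on $\lambda_1$ that do not involve $p$.

In this paper, we ask how far along the path such statements can hold, and answer by counting the selected features. Each principal direction of the unexplained response has its own threshold, and recruits up to $n$ irrelevant features once the penalty falls below it. For polynomial spectra, recruitment stops after about $(\log p)^{\min(1,2/\alpha)}$ directions, however many are retained. The exponent changes form at $\alpha=2$, the spectral decay of Brownian motion.

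The first two theorems relate model size to a derivative of the fit, an idea from the study of degrees of freedom (Zou et al., 2007; Vaiter et al., 2012; Bellec and Zhang, 2021). We evaluate that derivative by rotating the irrelevant features, so no noise model is needed. The saturation result requires a separate argument, based on deleting one feature at a time.

Section 2 gives the setting and the optimality conditions. Section 3 states the results and compares them with earlier work. Section 4 draws the consequences for FAStEN, and Section 5 concludes. Proofs are in the Appendix.

## 2. Methodology

### 2.1 Matrix representation

We treat $Y$ and $X_1,\dots,X_{p_0}$ as fixed, and allow $p_0=0$. Let $B^0$ be the minimum-norm least squares coefficients on these features, and put
$$E=Y-\sum_{j\le p_0}X_jB_j^0,\qquad b_0=\sum_{j\le p_0}\big(\|B_j^0\|+\|B_j^0\|^2\big).$$
Write $d_k=\sqrt n\,\sigma_k$ for the singular values of $E$, in decreasing order. Problem (1) is equivariant under rotations of the columns of $Y$. We may therefore assume that $E$ has columns $d_ku_k$, with $U=[u_1,\dots,u_K]$ orthonormal.

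The *irrelevant* features $X_j$, $j>p_0$, are i.i.d. and of one of two types.

- **Gaussian scores.** Here $X_j=Z_j\Gamma^{1/2}$, where $Z_j$ has independent standard normal entries. This covers Gaussian curves expanded in a fixed basis. Conditionally on the response, it also covers *supervised* FAStEN, which uses the response FPCs for every feature.
- **Own FPC scores.** Here $X_j$ contains the first $L$ uncentered empirical FPC scores of $n$ i.i.d. centered Gaussian curves with covariance operator $\Gamma$. This is *unsupervised* FAStEN.

In both cases $\xi$ denotes the largest eigenvalue of $\Gamma$. We rescale the penalty by setting
$$t=\log p,\qquad\lambda_1=\theta\sqrt{2\xi nt},\qquad\tau=\theta\sqrt n.$$

### 2.2 Dual formulation

For $\lambda_2>0$, problem (1) has a unique minimizer $\hat B$. Let $\mathcal J=\{j:\hat B_j\ne0\}$, and let $r$ be the number of irrelevant features in $\mathcal J$. The residual $R=Y-\sum_jX_j\hat B_j$ is, up to sign, the dual solution. Define
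$$G_j=X_jX_j^T,\qquad\eta_j=\frac{\|\hat B_j\|}{\lambda_1+\lambda_2\|\hat B_j\|},\qquad S=\sum_j\eta_jG_j,\qquad A=(I+S)^{-1}.$$
The optimality conditions read
$$\hat B_j=\eta_jX_j^TR,\qquad Y=(I+S)R,\qquad\lambda_2\eta_j=\big(1-\lambda_1/\|X_j^TR\|\big)_+.\tag{2}$$
Let $R^{-j}$ be the residual after deleting feature $j$. By uniqueness,
$$j\in\mathcal J\iff\|X_j^TR^{-j}\|>\lambda_1.\tag{3}$$

For $j\in\mathcal J$, let $W$ have columns $\operatorname{vec}(G_jR)$, and let $D$ be diagonal with entries $D_j=\lambda_1^2\lambda_2(1-\lambda_2\eta_j)^{-3}$. Put
$$\mathbf A=I_K\otimes A,\qquad H=W^T\mathbf AW+D,\qquad J=\mathbf A-\mathbf AWH^{-1}W^T\mathbf A.$$
Finally, set $\rho_j=D_j(H^{-1})_{jj}$ for $j\in\mathcal J$, and $\rho_j=0$ otherwise. The next proposition links these quantities to the model size (see Appendix A for a proof).

**Proposition 1.**

1. *Along any smooth family of responses, $\operatorname{vec}(dR)=J\operatorname{vec}(dY)$ at almost every parameter value.*
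2. *We have $0\preceq J\preceq\mathbf A$, $0\le\rho_j\le1$, and*
$$\operatorname{rank}(\mathbf A-J)\le|\mathcal J|\le nK-\operatorname{tr}J+\sum_j\rho_j.$$
3. *If $G_j=a\tilde G_j$ and all other data are fixed, then $\rho_j\le2\lambda_2\,\partial_a(a\eta_j)$ for almost every $a>0$.*

## 3. Size of the selected set

All quantities may depend on $n\to\infty$. The letters $c,C$ denote positive constants that may change between occurrences. We assume the following.

- **C1.** $\log^2n\le t\le\sqrt n$, $\ K=o(n)$, and $p_0L\le\sqrt n$.
- **C2.** $c\le\xi\le\operatorname{tr}\Gamma\le C$, $\ \sigma_1\ge c$, $\ \sigma_K>0$, and $\sum_k\sigma_k^2\le C$.
- **C3.** $0<\lambda_2\le C\lambda_1$ and $b_0=o(\sqrt{n/t})$.

Condition C1 includes the regime $p=\exp(n^\beta)$, $0<\beta<1/2$, considered by Boschi et al. Condition C2 bounds the total variance of the curves. Condition C3 covers their paths, which hold $\lambda_2/\lambda_1$ fixed. It also allows $\lambda_2$ to be arbitrarily small, so the ridge term is not what causes the large models below.

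Define
$$\kappa=\sum_{k\le K}\Big(1-\frac\theta{\sigma_k}\Big)_+,\qquad k_\theta=\sum_{k\le K}\min\Big(1,\frac{\sigma_k^2}{\theta^2}\Big),\qquad M=\sum_{k\le t}\sigma_k+\Big(t\sum_{k>t}\sigma_k^2\Big)^{1/2},$$
with $\sigma_k=0$ for $k>K$. Always $\kappa\le k_\theta$ and $c\le M\le C\sqrt t$. If $\sigma_k^2\asymp k^{-\alpha}$ with $\alpha>1$ and $\theta\le\sigma_1/2$, then $\kappa\asymp k_\theta\asymp\min(K,\theta^{-2/\alpha})$. In that case an error $o_p(nk_\theta)$ is negligible relative to $n\kappa$.

**Theorem 1 (lower bound).** *Assume C1–C3, with either type of scores.*

1. *If $1\le m\le K$, $\sigma_m\ge\theta$ and $M=o(t\sigma_m)$, then*
$$r\ge n\sum_{k\le m}(1-\theta/\sigma_k)-o_p(nm).$$
*In particular, $r\ge n\kappa-o_p(nk_\theta)$ whenever $t\max(\theta,\sigma_K)^2\to\infty$.*
2. *If $\theta\ge(1+\varepsilon)\sigma_1$ for a fixed $\varepsilon>0$, then $\mathbb P(r=0)\to1$.*

**Theorem 2 (exact law).** *Assume C1–C3, Gaussian scores, $\theta\le\sigma_1$, and*
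$$K\log n=o(t\sigma_K),\qquad L(K+\log n)=o(t),\qquad b_0=o\big(\sigma_K\sqrt{n/t}\big).$$
*Then*
$$r=n\kappa+o_p(nk_\theta).$$
*Moreover, the fit soft-thresholds the singular values of $E$:*
$$\Big\|\sum_jX_j\hat B_j-\sum_{j\le p_0}X_jB_j^0-U\operatorname{diag}\big((d_k-\tau)_+\big)\Big\|=o_p(\sqrt n).$$

Theorem 2 places no lower bound on $\theta$. When $\theta=o(\sigma_K)$ it gives $r=(1+o_p(1))nK$, so a random design attains the worst-case count. For large $K$ this no longer happens.

**Theorem 3 (saturation).** *Assume C1–C3, $\ \sigma_k^2\asymp k^{-\alpha}$ uniformly in $k\le K$ for a fixed $\alpha>1$, and $n^{-C}\le\theta\le\sigma_1/2$. Put*
$$k_*=t^{\min(1,2/\alpha)},\qquad\bar k=\min\{K,\theta^{-2/\alpha},k_*\}.$$
*With probability tending to one:*

1. *$r\ge n\bar k/\log^2n$, for either type of scores;*
2. *$r\le n\bar k\log^3n$, if the scores are Gaussian and $p_0=0$.*

When $p=\exp(n^\beta)$, these bounds determine the polynomial order of $r$ throughout the stated range of penalties.

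Earlier work describes other parts of this picture. Lounici et al. (2011) and Obozinski et al. (2011) control the selected set when the penalty dominates the noise. Part 2 of Theorem 1 is a routine statement of that kind, included to locate the threshold. Shenouda et al. (2024) give deterministic bounds for the sparsest multi-task Lasso solution and observe numerically that it can range between them.

Precise asymptotics are available when $p$ is proportional to $n$. See Bayati and Montanari (2012) and Su et al. (2017) for scalar responses, and Tan et al. (2022) and arXiv:2612.44434 for several responses. For $K=L=1$, our formula agrees with the formal limit $p/n\to\infty$ of the Bayati–Montanari calibration. It is also known that group penalties over a continuum of features produce the nuclear norm (Argyriou et al., 2008; Bach et al., 2008). This explains the soft-thresholding in Theorem 2, but does not count the features a finite design uses. To our knowledge, the law for $K\ge2$ and the exponent $\min(1,2/\alpha)$ are new.

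## 4. Consequences for FAStEN

**Oracle properties.** The oracle theorem of Boschi et al. needs an additional condition, even for independent Gaussian features. Let $\phi_k$ be the Walsh basis on $[0,1]$. Take independent centered Gaussian features and errors with these eigenfunctions. Give the features eigenvalues $6/(\pi k)^2$, so that they have unit pointwise variance, and give the errors eigenvalues $k^{-2}$. Set
$$K=L=p_0=\lceil n^{1/50}\rceil,\qquad p=\lceil\exp(n^{2/5})\rceil,\qquad\mathcal B_j=p_0^{-1/2}\,\phi_1\otimes\phi_1\,\mathbf 1\{j\le p_0\}.$$

Their conditions A–G hold with $\alpha_1=\alpha_2=2$, $\gamma_1=\gamma_2=26$, unit weights, and penalties of order $n^{-1/3}$. Their objective is written as in (1), whereas their proof multiplies the penalty by $n$. The following result covers both readings.

**Corollary 1.** *In this example, let $0<\lambda_1\le n^{2/3}$ and $\lambda_2=4\lambda_1$. Unsupervised FAStEN with unit weights selects at least $(1-o_p(1))nK$ irrelevant features. Supervised FAStEN with unit weights selects $(1+o_p(1))nK$.*

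Since (1) is strictly convex, there is no other local minimizer for which their selection claim could hold.

**Computational cost.** At the solution, the index set of the FAStEN Newton system contains $\mathcal J$. Under C1–C3, Theorem 1 shows that $|\mathcal J|\le p_0$ with probability tending to one when $\theta\ge(1+\varepsilon)\sigma_1$. It also shows that $|\mathcal J|\ge(\varepsilon-o_p(1))n$ when $\theta\le(1-\varepsilon)\sigma_1$. The sparse regime therefore ends at $\lambda_1\sim\sigma_1\sqrt{2\xi n\log p}$. At a fixed penalty, adding irrelevant features can be enough to leave it.

**Adaptive implementation.** The adaptive weights come from a least squares refit on the selected features, which is not unique once $rL>n$. Under C1–C3 with $L\to\infty$, this happens with probability tending to one whenever $\theta\le(1-\varepsilon)\sigma_1$.

## 5. Conclusions

With many irrelevant Gaussian features, the number selected by (1) is governed by the spectrum of the unexplained response. It follows an explicit law for moderate truncation levels. In the setting of Theorem 3, it saturates at a level set by the decay of that spectrum.

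Our upper bounds below the threshold require Gaussian scores. The one in Theorem 3 also requires $p_0=0$ and loses logarithmic factors. We have not treated dependent irrelevant features, data-dependent weights, or standardization by sample variances.

## Appendix A. Algorithmic results

**Proof of Proposition 1.** By strong convexity, $\hat B$, $R$ and $\eta$ are locally Lipschitz in the data. They are therefore differentiable almost everywhere along a smooth family. At such a point $d\eta_j=0$ for $j\notin\mathcal J$, because $\eta_j$ is at its minimum. For $j\in\mathcal J$, (2) gives locally
$$\tfrac12\|X_j^TR\|^2=\varphi(\eta_j),\qquad\varphi(\eta)=\frac{\lambda_1^2}{2(1-\lambda_2\eta)^2},\qquad\varphi'(\eta_j)=D_j.\tag{4}$$

*Part 1.* In vectorized form, differentiating (2) and (4) gives $dR=\mathbf A(dY-W\,d\eta)$ and $W^TdR=D\,d\eta$. Hence $d\eta=H^{-1}W^T\mathbf A\,dY$ and $dR=J\,dY$.

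*Part 2.* Let $\Pi=\mathbf A^{1/2}WH^{-1}W^T\mathbf A^{1/2}$. Then $0\preceq\Pi\preceq I$, $\operatorname{rank}\Pi\le|\mathcal J|$, and $J=\mathbf A^{1/2}(I-\Pi)\mathbf A^{1/2}$. Also $|\mathcal J|=\operatorname{tr}(H^{-1}H)=\operatorname{tr}\Pi+\sum_j\rho_j$. Since $\mathbf A\preceq I$, we have $\operatorname{tr}J\le nK-\operatorname{tr}\Pi$. Since $H\succeq D$, we have $\rho_j\le1$.

*Part 3.* Both sides vanish almost everywhere on $\{j\notin\mathcal J\}$. For $j\in\mathcal J$, let a dot denote differentiation in $\log a$, and put $v=\dot\eta+\eta_je_j$. Then $v_j=\partial_a(a\eta_j)$, and
$$\dot R=-\mathbf AWv,\qquad W^T\dot R+\varphi(\eta_j)e_j=D\dot\eta.$$
Thus $Hv=(\varphi(\eta_j)+\eta_jD_j)e_j$. The coefficient equals $D_j(1+\lambda_2\eta_j)/(2\lambda_2)$, so $v_j\ge\rho_j/(2\lambda_2)$. ∎

## Appendix B. Asymptotic results

Throughout, C1–C3 hold and $n$ is large. An *$m$-frame* is an $n\times m$ matrix with orthonormal columns. We first prove three lemmas, valid for either type of scores.

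**Lemma 1.** *For $j>p_0$, $0<s<1$, and a fixed matrix $V$ with $\|V\|_{\rm op}\le1$,*
$$\mathbb E\exp\big(s\|X_j^TV\|^2/(2\xi)\big)\le(1-s)^{-C\|V\|^2}.\tag{5}$$
*Let $\Omega$ be the event that the irrelevant features have the following three properties.*

- *(a) $\max_j\|X_j\|^2\le Cn$.*
- *(b) For every $V\in\mathbb R^{n\times K}$, at least $n^4$ of them satisfy*
$$\|X_j^TV\|^2\ge2\xi(t-8\log n)\|V\|_{\rm op}^2+\xi\|V\|^2/2.$$
- *(c) For every set $\mathcal C$ of at least $n$ of them, every $m$, and every $m$-frame $V$,*
$$\sum_{j\in\mathcal C}\|X_j^TV\|^2\le2\xi|\mathcal C|(t+Cm\log n).$$

*Then $\mathbb P(\Omega^c)\le e^{-n}$. Moreover, for each $m\le K$, the event*
$$\Omega_m=\Big\{\max_{j>p_0}\|X_j^T[u_1,\dots,u_m]\|\le z_m\Big\},\qquad z_m^2=\min\{2\xi(t+Cm\log n),\,C(t+m)\},$$
*has probability at least $1-1/n$.*

**Proof.** Let $\xi_\ell$ be the eigenvalues of $\Gamma$. The untruncated Gram matrix is $\bar G=\sum_\ell\xi_\ell g_\ell g_\ell^T$, with independent $g_\ell\sim N(0,I_n)$. If $(\mu,v)$ is its top eigenpair, then $\mu vv^T\preceq G_j\preceq\bar G$.

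The upper inequality gives (5), by the chi-square moment generating function and the bound $1-sx\ge(1-s)^x$ on $[0,1]$. In the lower inequality, $v$ can be taken uniform on the sphere and independent of $\mu$, and $\mu\ge\xi\|g_1\|^2$. Hence $\|X_j^TV\|^2$ stochastically dominates $\xi\|V^Tg\|^2$, where $g\sim N(0,I_n)$.

Property (a) and the bound for $\Omega_m$ follow from (5), with $s=1/2$ or $s=1-1/t$, and a union bound over $j$.

For (b), fix $V$ with $\|V\|=1$ and put $w=\|V\|_{\rm op}^2\ge1/n$. Then $\|V^Tg\|^2$ is the sum of $w\chi_1^2$ and an independent weighted chi-square of mean $1-w$. The first term exceeds $2w(t-7\log n)$ with probability at least $cn^7/(p\sqrt t)$. The second is at least half its mean with probability at least $1/12$, by Paley–Zygmund. So the expected number of features with
$$\|X_j^TV\|^2\ge\xi\{2w(t-7\log n)+(1-w)/2\}$$
exceeds $n^6$. By Chernoff's bound there are at least $n^4$, except with probability $e^{-n^6/8}$. Take a union bound over an $n^{-3}$-net of size at most $(3n^3)^{n^2}$. Under (a), the approximation error is $O(n^{-2})$, while the displayed inequality exceeds the one in (b) by at least $\xi/n$.

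For (c), fix $V$ and a set $\mathcal C$ of size $N\ge n$. By (5) with $s=1-1/t$, the inequality fails with probability at most $p^{-N}n^{-6Nm}$ if its constant is large enough. There are at most $p^N$ such sets. The $m$-frames have an $n^{-2}$-net of size at most $n^{3Nm}$. Sum over $N$ and $m$, and use (a) to absorb the approximation error. ∎

Write $R_k$ for the $k$-th column of $R$, and put
$$b=\sum_{j>p_0}\|\hat B_j\|,\qquad x_k=u_k^TR_k,\qquad y_k=d_k-x_k,\qquad\tau_+=\tau(1+5t^{-1}\log n).$$

**Lemma 2.** *We always have*
$$\lambda_1b\le\langle R,E-R\rangle+C\lambda_1b_0=\sum_kx_ky_k-\|R-U\operatorname{diag}(x)\|^2+C\lambda_1b_0.\tag{6}$$
*On $\Omega$,*
$$(t-8\log n)\|R\|_{\rm op}^2+\|R\|^2/4\le(t+1)\tau^2,\tag{7}$$
*and consequently $\|R\|_{\rm op}\le\tau_+$, $\|R\|^2\le8t\tau^2$ and $b\le CM\sqrt{n/t}$. On $\Omega_m$,*
$$\sum_{k\le m}|y_k|\le z_mb.\tag{8}$$
*These statements also hold, on the same events, after any one irrelevant feature is deleted.*

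**Proof.** Expand
$$\langle R,E-R\rangle=\sum_{j>p_0}\langle X_j^TR,\hat B_j\rangle+\sum_{j\le p_0}\langle X_j^TR,\hat B_j-B_j^0\rangle.$$
The first sum is at least $\lambda_1b$. The second is at least $-C\lambda_1b_0$, because $X_j^TR$ is a subgradient of the penalty at $\hat B_j$. This proves (6).

Apply Lemma 1(b) to $V=R$. One of the features it provides has $\|\hat B_j\|\le2b/n^4$, even after a deletion. For that feature, $\|X_j^TR\|\le\lambda_1(1+Cb/n^4)$. Hence $\|R\|\le C\lambda_1(1+b/n^4)$, and (6) gives $b\le C\sqrt n(1+b/n^4)$. So $b\le C\sqrt n$, and the same feature yields (7).

The bound on $b$ then follows from (6) and
$$\langle R,E\rangle\le\tau_+\sum_{k\le t}d_k+\|R\|\Big(\sum_{k>t}d_k^2\Big)^{1/2}\le C\tau\sqrt n\,M.$$
Finally, $u_k$ is orthogonal to the fixed features, so $y_k=\sum_{j>p_0}u_k^TX_j\hat B_je_k$. Cauchy–Schwarz gives (8). ∎

Let $P$ project onto the orthogonal complement of the columns of $E,X_1,\dots,X_{p_0}$. Its rank $n'$ is at least $n-K-p_0L$. Let $J_{kk}$ be the $k$-th diagonal $n\times n$ block of $J$, and put $\nu_k=\operatorname{tr}(PJ_{kk})$.

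**Lemma 3.** *Conditionally on $\Omega$, the variable $\nu_k-n'x_k/d_k$ has mean zero and variance at most $Cn(1+\tau^2/d_k^2)$.*

**Proof.** We use the following result (Bellec and Zhang, 2021, Theorem 2.1 and inequality (2.6) of the arXiv version). If $z$ is standard normal and $f$ is Lipschitz, then $z^Tf(z)-\operatorname{div}f(z)$ has mean zero and variance at most $\mathbb E(\|f\|^2+\|\nabla f\|^2)$.

Let $O$ be a Haar orthogonal map of $\mathcal W=\operatorname{range}P\oplus\mathbb Ru_k$, extended by the identity. Replacing each irrelevant $X_j$ by $O^TX_j$ preserves both their law and $\Omega$. Multiplying all the data by $O$ then restores the features and replaces $u_k$ by $u=Ou_k$ in $Y$. So we may fix features in $\Omega$ and take $u$ uniform on the unit sphere of $\mathcal W$.

Let $g(u)$ be the projection of $R_k/d_k$ on $\mathcal W$. Lemma 2 gives $\|g\|\le\tau_+/d_k$. By Proposition 1, the tangential derivative of $g$ has operator norm at most one and tangential trace $\nu_k$.

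Take $z$ standard normal in $\mathcal W$, $u=z/\|z\|$ and $f(z)=\|z\|g(u)$. Then
$$z^Tf-\operatorname{div}f=(\|z\|^2-1)x_k/d_k-\nu_k,\qquad\|\nabla f\|^2\le\|g\|^2+n'.$$
Given $u$, the first expression has mean $n'x_k/d_k-\nu_k$. Jensen's inequality completes the proof. ∎

### B.1 Theorem 1

*Part 1.* Work on $\Omega$. On the range of $P$, write $PAP=(I+S')^{-1}$. The Schur complement formula gives $0\preceq S'\preceq PSP$. Since $P$ annihilates the fixed features,
$$\operatorname{tr}S'\le\sum_{j>p_0}\eta_j\|X_j\|^2\le Cnb/\lambda_1\le Cn^{3/2}M/(t\tau).$$

Compress $J$ and $\mathbf A$ to the first $m$ blocks and, within each, to the range of $P$. Call the results $J'$ and $\mathbf A'$. By Proposition 1, the matrix $I-\mathbf A'^{-1/2}J'\mathbf A'^{-1/2}$ has eigenvalues in $[0,1]$ and rank at most $r+p_0$. Taking its trace,
$$r+p_0\ge\sum_{k\le m}\big(n'-\nu_k-\operatorname{tr}(S'J'_{kk})\big).\tag{9}$$
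Since $J'_{kk}\preceq(I+S')^{-1}$, Cauchy–Schwarz gives
$$\operatorname{tr}(S'J'_{kk})\le\{\nu_k\operatorname{tr}(S'J'_{kk}S')\}^{1/2}\le(\nu_k\operatorname{tr}S')^{1/2}.$$

Lemma 3 gives $\mathbb E(\nu_k\mid\Omega)\le n\tau_+/d_k$. The conditional mean of the last expression is therefore at most $Cn\sqrt{M/(t\sigma_k)}=o(n)$, uniformly in $k\le m$. Lemma 3 also bounds $\nu_k$ by $n\theta/\sigma_k+o(n)$ plus an error of mean absolute value $O(\sqrt n)$. Substituting in (9) and applying Markov's inequality proves the bound.

For the particular case, take $m=\#\{k:\sigma_k\ge\theta\}\le k_\theta$ and use $M\le C\sqrt t$. If $m=0$, there is nothing to prove.

*Part 2.* Let $R^0$ be the residual of (1) using only the fixed features. Then $R^0-E$ is orthogonal to $E$, so (6) gives $\|R^0-E\|^2\le C\lambda_1b_0=o(\tau^2)$. Thus $V=(1+\varepsilon/2)R^0/\tau$ has $\|V\|_{\rm op}\le1$ and $\|V\|\le C$. By (5) with $s=(1+\varepsilon/2)^{-1}$,
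$$\mathbb P(\|X_j^TR^0\|>\lambda_1)\le Cp^{-1-\varepsilon/2}.$$
By a union bound, with probability tending to one the restricted solution satisfies (2) for the full problem. ∎

### B.2 Theorem 2

**Step 1: the residual.** On $\Omega$ we have $x_ky_k\le d_k\min(d_k,\tau_+)$. Since $k_\theta\ge1$, (6) and Cauchy–Schwarz give
$$b\le C\sqrt{nk_\theta/t}.\tag{10}$$
Now work on $\Omega\cap\Omega_K$. By (8), $\sum_k|y_k|\le C\sqrt{nk_\theta}$. Also
$$\tau_+-\lambda_1/z_K\le C\tau K\log n/t=o(\tau\sigma_K),\qquad\lambda_1b_0=o(\tau d_K).$$
Put $\psi_k=\tau_+|y_k|-x_ky_k\ge0$. Combining (6) and (8),
$$\|R-U\operatorname{diag}(x)\|^2+\sum_k\psi_k=o\big(\tau d_K\sqrt{k_\theta}\big).\tag{11}$$

Let $w_k=\min(d_k,\tau_+)-x_k$. If $w_k\ge0$, then $\psi_k=w_k(w_k+|d_k-\tau_+|)$. If $w_k<0$, then $w_k=y_k$ and $\psi_k=|w_k|(\tau_++x_k)$. In both cases $\psi_k\ge w_k^2$. Since $\tau\sqrt{k_\theta}\le\|E\|$ and $\tau_+/\tau\to1$, (11) yields
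$$\|R-U\operatorname{diag}(\min(d_k,\tau))\|^2=o(n).$$
This is the soft-thresholding claim.

**Step 2: the trace.** If $d_k\le\tau/2$, then $(w_k)_+/d_k\le2\psi_k/(\tau d_K)$. There are at most $4k_\theta$ other indices, and for these $(w_k)_+/d_k\le\{2\psi_k/(\tau d_K)\}^{1/2}$. By (11) and Cauchy–Schwarz,
$$\sum_k(1-x_k/d_k)\le\kappa+\sum_k(w_k)_+/d_k\le\kappa+o(k_\theta).$$
The errors in Lemma 3 sum to $O_p(\sqrt n\,K/\sigma_K)=o_p(n)$. The assumptions also give $K(n-n')=o(n)$. Therefore
$$nK-\operatorname{tr}J\le nK-\sum_k\nu_k\le n\kappa+o_p(nk_\theta).\tag{12}$$

**Step 3: the ridge term.** Let $\rho=\sum_{j>p_0}\rho_j$. The variable $a_j=\|Z_j\|^2\sim\chi^2_{nL}$ is independent of the direction of $Z_j$. Apply Proposition 1(3) and integrate by parts against the density of $a_j$. The boundary terms vanish because $\eta_j\le1/\lambda_2$, so
$$\mathbb E\rho_j\le\mathbb E\big[\lambda_2\eta_j(a_j-nL+2)\big].$$

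Using only the other features, choose a $K$-dimensional space containing the columns of $R^{-j}$. Projecting $Z_j$ on this space and its complement splits $a_j=a_j'+a_j''$, with $a_j'\sim\chi^2_{KL}$ and $a_j''\sim\chi^2_{(n-K)L}$. By (3), $a_j''$ is independent of the event $j\in\mathcal J$. Chi-square tail bounds give
$$\mathbb E(a_j'-2KL-8t)_+\le4p^{-2},\qquad\mathbb E\big(a_j''-nL-C\sqrt{nL\log n}\big)_+\le1/n.$$
Since $\lambda_2\eta_j\le\mathbf 1\{j\in\mathcal J\}$,
$$\mathbb E\rho\le C\big(KL+t+\sqrt{nL\log n}\big)\,\mathbb E\sum_{j>p_0}\lambda_2\eta_j+\frac{\mathbb Er}n+1.$$

The bracket is $o(\sqrt{nt})$. By (10), the expectation next to it is at most $C\sqrt{nk_\theta/t}+pe^{-n}$. Proposition 1(2) gives $r\le nK+p_0+\rho$, so the term $\mathbb Er/n$ can be absorbed. Hence $\mathbb E\rho=o(nk_\theta)$.

Together with (12), Proposition 1(2) now gives $r\le n\kappa+o_p(nk_\theta)$. The matching lower bound is Theorem 1 with $m=\#\{k:\sigma_k\ge\theta\}$, which applies because $M\le C\sqrt K=o(t\sigma_K)$. ∎

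### B.3 Theorem 3

*Part 1.* Summing the spectrum gives $M\le Ctk_*^{-\alpha/2}\log t$. Take $m=\lceil4\bar k/\log^2n\rceil\le K$. Either $m=1$, or $\sigma_m\ge c\bar k^{-\alpha/2}\log^\alpha n$. In both cases $\sigma_m\ge2\theta$ and $M=o(t\sigma_m)$. Theorem 1 gives $r\ge nm/4$ with probability tending to one.

*Part 2.* We first count the features that satisfy (3) with a margin. The last step of the next lemma adapts the trace argument for the rank of a perturbed identity matrix (Alon, 2009).

**Lemma 4.** *Let $p_0=0$, $\theta\ge n^{-C}$, and $h=c_0\tau^2$ for a fixed $c_0>0$. Put*
$$\mathcal I=\{j:\|X_j^TR^{-j}\|^2\ge\lambda_1^2+4h\},\qquad q=\lceil\|R\|^2/\tau_+^2\rceil.$$
*On $\Omega$, we have $1\le q\le9t$ and $|\mathcal I|\le Cnq\log n$.*

**Proof.** The range of $q$ follows from $R=AY\ne0$ and Lemma 2. By (3), $\mathcal I\subseteq\mathcal J$.

*Discarding features.* Let $\ell_j=\eta_j\operatorname{tr}(AG_j)$, so that $\sum_j\ell_j=\operatorname{tr}(AS)\le n$. For a small constant $c_1$ chosen below, keep only those $j\in\mathcal I$ with
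$$\ell_j\le c_1/(q\log n),\qquad8\lambda_1^2\lambda_2\eta_j\le h.$$
The first rule removes at most $nq\log n/c_1$ features. The second removes at most $Ctb\le Cn$. For a kept feature, $\lambda_2\eta_j=O(1/t)$, so the function in (4) satisfies $\varphi'\le h/\eta_j$ on $[0,2\eta_j]$.

*Effect of a deletion.* For a kept $j$, put
$$\Delta_j=R^{-j}-R,\qquad h_{ij}=\tfrac12\big(\|X_i^TR^{-j}\|^2-\|X_i^TR\|^2\big).$$
Since $\varphi(\eta_j)\le\lambda_1^2/2+h$, we have $h_{jj}\ge h$. Let $\eta'$ be the weights after deleting $j$, with $\eta'_j=0$. Subtract the two versions of $Y=(I+S)R$ and take the inner product with $\Delta_j$:
$$\|\Delta_j\|^2+\sum_i\Big\{(\eta_i'-\eta_i)h_{ij}+\tfrac12(\eta_i'+\eta_i)\|X_i^T\Delta_j\|^2\Big\}=0.$$
It follows that
$$\tfrac12\langle\Delta_j,(I+S)\Delta_j\rangle+\sum_{i\ne j}(\eta_i'-\eta_i)h_{ij}\le\eta_jh_{jj}.\tag{13}$$
Each summand is nonnegative, by (2). For a kept $i\ne j$, either $|\eta_i'-\eta_i|\ge\eta_i$, or $0<\eta_i'<2\eta_i$ and $|h_{ij}|\le h|\eta_i'-\eta_i|/\eta_i$. Therefore
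$$(\eta_i'-\eta_i)h_{ij}\ge\eta_i\min\{|h_{ij}|,\ h_{ij}^2/h_{jj}\}.\tag{14}$$

Define
$$\Theta_{ij}=\frac{\langle G_iR,\Delta_j\rangle}{h_{jj}}=\frac{h_{ij}-\frac12\|X_i^T\Delta_j\|^2}{h_{jj}}.$$
By (13),
$$\|X_j^T\Delta_j\|^2\le\operatorname{tr}(AG_j)\langle\Delta_j,(I+S)\Delta_j\rangle\le2\ell_jh_{jj},$$
so $\Theta_{jj}\ge1/2$. In turn, $h_{jj}/2\le\|X_j^TR\|\sqrt{2\ell_jh_{jj}}$, which gives $\ell_j\ge c/t$ and hence $\eta_j\ge c/(nt)$. Also $\eta_j\le b/\lambda_1\le n^C$.

The kept features thus fall into $O(\log n)$ classes, within each of which the $\eta_j$ differ by a factor of at most two. It suffices to show that a class $\mathcal C$ of size $N\ge n$ has $N\le Cnq$.

Restrict $\Theta$ to $\mathcal C\times\mathcal C$. By (13) and (14),
$$\sum_{i\in\mathcal C\setminus\{j\}}(h_{ij}/h_{jj})^2\le4,\qquad\sum_{i\in\mathcal C}\|X_i^T\Delta_j\|^2/(2h_{jj})\le2.$$
Each column of $\Theta$ therefore has norm at most $5$, and $\|\Theta\|\le5\sqrt N$.

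*A low-rank approximation.* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma=N^{-1}\sum_{i\in\mathcal C}G_i$. The matrix $RR^T/\tau_+^2$ has eigenvalues in $[0,1]$ and trace at most $q$. Since every feature in $\mathcal C$ is active,
$$\sum_{i\le q}\mu_i\ge\frac{\langle\Sigma,RR^T\rangle}{\tau_+^2}\ge\frac{\lambda_1^2}{\tau_+^2}\ge2\xi(t-10\log n).$$
Lemma 1(c) gives $\sum_{i\le2q}\mu_i\le2\xi(t+Cq\log n)$. On subtracting, the terms in $t$ cancel, leaving $\mu_{2q}\le C\log n$.

Let $Q$ project onto the first $2q$ eigenvectors of $\Sigma$. Splitting $G_iR=G_iQR+G_i(I-Q)R$ splits $\Theta=\Theta'+\Theta''$. The rows of every $G_iQR$ lie in the row space of $QR$, so $\operatorname{rank}\Theta'\le2nq$. The nuclear norm of a product is at most the product of the Frobenius norms, so
$$\begin{aligned}
\|\Theta''\|_*^2&\le\sum_{i\in\mathcal C}\|A^{1/2}G_i(I-Q)R\|^2\ \sum_{j\in\mathcal C}\frac{\langle\Delta_j,(I+S)\Delta_j\rangle}{h_{jj}^2}\\
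&\le\max_{i\in\mathcal C}\frac{\ell_i}{\eta_i}\,N\mu_{2q}\|R\|^2\cdot\frac{2N\max_{j\in\mathcal C}\eta_j}{h}\ \le\ Cc_1N^2.
\end{aligned}$$
Choose $c_1$ so that $\|\Theta''\|_*\le N/4$. With $P'$ the projection onto the range of $\Theta'$,
$$N/2\le\operatorname{tr}\Theta=\operatorname{tr}(P'\Theta)+\operatorname{tr}((I-P')\Theta'')\le5\sqrt{2nqN}+N/4.$$
Hence $N\le800nq$. ∎

We now prove part 2. As $p_0=0$, we have $R=AE$, so $\|R_k\|\le d_k$ and $0\le x_k\le d_k$. On $\Omega_m$, (6) and (8) give
$$\big(\lambda_1/z_m-\|R\|_{\rm op}\big)\sum_{k\le m}y_k\le\sum_{k>m}x_ky_k.\tag{15}$$
Put $m_1=\min(K,\lceil k_*\rceil)$, $m_2=\min(K,\lceil t\rceil)$ and $\Omega^*=\Omega\cap\Omega_{m_1}\cap\Omega_{m_2}$.

**Step 1: on $\Omega^*$, $q\le C\bar k\log n$.** We have $\|R\|^2\le8t\tau^2$ and
$$\|R\|^2\le\sum_k\min(d_k,\tau_+)^2\le C\tau^2\min(K,\theta^{-2/\alpha}).$$
This settles $\alpha\le2$. For $\alpha>2$, use (15) with $m=m_1$. Its right side is at most $C\tau\sqrt n\,k_*^{1-\alpha/2}=C\tau\sqrt n\,k_*/t$. Also $y_1\ge d_1-\tau_+\ge c\sqrt n$. Hence
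$$\|R\|_{\rm op}^2\ge\tau^2(1-Ck_*\log n/t).$$
Substituting in (7) gives $\|R\|^2\le C\tau^2k_*\log n$.

**Step 2: on $\Omega^*$, every $\|R^{-j}\|_{\rm op}\ge\varepsilon\tau$ for a constant $\varepsilon>0$.** Suppose this fails for some $j$. Apply (15) to the problem without $j$, with $m=m_2$. Since $\lambda_1/z_m\ge c\tau$, for small $\varepsilon$ its left side is at least $c\tau l\,d_l$, where $l\ge1$ is the largest $k\le m$ with $d_k\ge2\varepsilon\tau$. We bound the right side in three cases.

- If $m=K$, it is zero.
- If $l<m$, then $d_l\le Cd_{l+1}\le C\varepsilon\tau$, and it is at most $\sum_{k>l}d_k^2\le C\varepsilon\tau l\,d_l$.
- If $l=m<K$, split the sum at $\Lambda m$, where $\Lambda=\varepsilon^{-1/2}$. It is at most
$$\varepsilon\tau\Lambda md_m+\|R^{-j}\|\Big(\sum_{k>\Lambda m}d_k^2\Big)^{1/2}\le C\tau md_m\big(\varepsilon\Lambda+\Lambda^{(1-\alpha)/2}\big).$$

Each case is a contradiction when $\varepsilon$ is small enough.

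**Step 3: removing the margin.** We count active features through (3), as in the sampling lemma of Gärtner and Welzl (2001). Since the scores are Gaussian, given the other features, $\|X_j^TR^{-j}\|^2$ is the sum of $\xi\|R^{-j}\|_{\rm op}^2\chi_1^2$ and an independent variable. Moreover, $\mathbb P(\chi_1^2>x+1)\ge c\,\mathbb P(\chi_1^2>x)$ for all real $x$. Taking $4h=\xi\varepsilon^2\tau^2$ in Lemma 4,
$$\mathbb E[r\mathbf 1_{\Omega^*}]\le\sum_j\mathbb P\big(\|X_j^TR^{-j}\|>\lambda_1,\ \|R^{-j}\|_{\rm op}\ge\varepsilon\tau\big)\le C\,\mathbb E|\mathcal I|.$$
Split the last expectation over $\Omega^*$, $\Omega\setminus\Omega^*$ and $\Omega^c$. Lemma 4 and Step 1 give
$$\mathbb E|\mathcal I|\le Cn\bar k\log^2n+\frac2n\,Cnt\log n+pe^{-n}\le Cn\bar k\log^2n.$$
Markov's inequality completes the proof. ∎

### B.4 Corollary 1

Consider the response and the $p_0=K$ relevant features. Each of their empirical covariance and cross-covariance operators has mean squared Hilbert–Schmidt error $O(1/n)$. All these errors are therefore $O_p(Kn^{-1/2})$ simultaneously.

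Each of these curves has eigenfunctions $\phi_k$, and its first $K$ eigenvalue gaps are at least $cK^{-3}$. By the Davis–Kahan inequality, its first $K$ empirical eigenfunctions are within $O_p(K^4n^{-1/2})$ of the $\phi_k$, after a choice of signs.

Hence, for either version of FAStEN, the Gram matrix of $n^{-1/2}[Y,X_1,\dots,X_{p_0}]$ is within $O_p(K^6n^{-1/2})=o_p(K^{-2})$, in operator norm, of the covariance matrix of the population scores. The latter has smallest eigenvalue at least $cK^{-2}$. So the two matrices agree up to a factor $1+o_p(1)$ in the positive semidefinite order, as do their Schur complements. It follows that
$$\sigma_k=(1+o_p(1))/k\ \text{ uniformly in }k\le K,\qquad\|B^0\|=O_p(K),\qquad b_0=O_p(K^2).$$

Now condition on the response and the relevant features. In the supervised version, the irrelevant scores are Gaussian, with $\xi=6/\pi^2+o_p(1)$ and $\operatorname{tr}\Gamma\le1$. In both versions, C1–C3 and the growth conditions of Theorem 2 hold on events of probability tending to one. On those events, $t\sigma_K^2\to\infty$ and $\theta\le Cn^{-1/30}=o(\sigma_K)$. Thus $\kappa=(1-o(1))K$ and $k_\theta=K$. Theorem 1 gives the unsupervised claim, and Theorem 2 gives the supervised one. ∎
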